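# Controlled Synchronization of Passifiable Lurie Systems with Unknown Nonlinearity: Sharp Error Bounds at High Transmission Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical Lurie systems with a hyper-minimum-phase linear part and a Lipschitz nonlinearity are coupled by static output feedback of sufficient gain through a one-way channel carrying $R$ bits per second. The motion of the master is bounded, and its output is measured continuously and without noise. Fradkov, Andrievsky and Evans bounded the limit synchronization error of this scheme by $\mathrm{const}/R$. We construct a binary coder and decoder that know the linear part and a priori bounds, but not the nonlinearity. For all sufficiently large $R$ the error is $O(R^{-3})$ after an exponential transient and tends to zero. The sampling intervals on which it exceeds a small level $\Delta$ have total length $O(\ln(1/\Delta)+1/(R^3\Delta))$. Both bounds are uniform over the nonlinearity. If the Lipschitz bound exceeds an explicit threshold, as it does for the Chua system considered, no coder and decoder can improve either worst-case order. If the decoder may also read the slave output, a memoryless coder gives exponential synchronization at sufficiently high rates without a reverse channel.

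## I. Introduction

Synchronization of chaotic oscillators [1] becomes a problem of information transmission as soon as the oscillators are connected by a digital link. For stabilization of linear systems the effect of such a link is well understood [2]. For synchronization it depends on what each end of the link knows and measures.

Fradkov, Andrievsky and Evans studied this question for Lurie systems, first for an observer-based scheme [3] and then for a slave driven by static output feedback [4]. In [4] the coder sees only the master output, the decoder sees only the received bits, and the nonlinearity enters the design only through a priori bounds. The main result is that the limit synchronization error is at most $\mathrm{const}/R$, where $R$ is the transmission rate. The accompanying lower bound of the same order concerns arbitrary transmission errors of a given amplitude, so it does not exclude better coders.

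Later results achieve a vanishing error by giving the coder more information. In [5] the error decays exponentially at high rates, but the coder quantizes the synchronization error itself and therefore needs the output of the remote slave. In [6–9] both ends use the exact equations of the system whose state is transmitted. The least admissible rates are then expressed through entropies of that system [7–9]. Coders that use no model, such as those of [10, 11], guarantee a fixed positive tolerance.

We return to the scheme of [4] and determine, up to constant factors, the best accuracy that can be guaranteed when the nonlinearity is unknown. Let $D(\Delta)$ be the total length of the sampling intervals on which the error exceeds $\Delta$. Assume a hyper-minimum-phase linear part, a Lipschitz nonlinearity, a bounded master and a sufficient gain. For large $R$ we obtain

$$\|e(t)\|\le c\,(e^{-\gamma t}+R^{-3}),\qquad D(\Delta)\le c\Big(\ln\frac1\Delta+\frac1{R^3\Delta}\Big)$$

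for all $t\ge0$ and $0<\Delta\le1/2$ (Theorem 1). In particular, the limit error is zero, whereas the estimate of [4] makes $D(\Delta)$ finite only for $\Delta>\mathrm{const}/R$. If the Lipschitz bound exceeds the reciprocal of the absolute static gain of the linear part, the orders in $R$ and $\Delta$ are optimal in the worst case (Theorem 2). The term $1/(R^3\Delta)$ disappears when the decoder reads the output of its own slave (Theorem 3). This gives the exponential convergence of [5] over a one-way channel.

Several ingredients are borrowed. Passification [12] is used as in [4], and time-varying quantizer ranges as in [4, 13]. Keeping the integral of the quantization error small is the idea of sigma-delta modulation [14]. Describing a Lipschitz function by a bounded number of bits per cell goes back to [15], and estimating it from visited points is familiar from adaptive control and identification [16, 17]. What is added here is a rule that lets the decoder learn the nonlinearity during synchronization without any bits being spent on addresses, together with a sharp count of the resulting errors.

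## II. Description of the synchronization scheme

The master and the slave are

$$\dot x=Ax+B\varphi(y_1),\qquad y_1=Cx, \tag{1}$$

$$\dot z=Az+B\varphi(y_2)+Bu,\qquad y_2=Cz, \tag{2}$$

where $x,z\in\mathbb R^n$ and $y_1,y_2,u$ are scalars. Put $e=z-x$ and $\varepsilon=Ce$.

The channel delivers one bit at each instant $t_i=iT$, $i\ge0$, where $T=1/R$. A *coder* chooses this bit as a function of $y_1$ on $[0,t_i]$. A *decoder* uses the bits received up to $t_i$ to produce a bounded piecewise continuous signal $\bar y_1$ on $[t_i,t_{i+1})$. The transmission error is $\delta=y_1-\bar y_1$, and the controller is that of [4]:

$$u=-K(y_2-\bar y_1). \tag{3}$$

Write $C(\lambda I-A)^{-1}B=b(\lambda)/a(\lambda)$ with $a(\lambda)=\det(\lambda I-A)$. Throughout, the linear part is *hyper-minimum-phase* (HMP): $b$ is a Hurwitz polynomial of degree $n-1$ with positive coefficients. By the Passification theorem (see the Appendix) there are $P=P^{\mathsf T}>0$, $K_0\ge0$ and $\mu>0$ such that

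$$P(A-K_0BC)+(A-K_0BC)^{\mathsf T}P\le-2\mu P,\qquad PB=C^{\mathsf T}. \tag{4}$$

Fix $L,X>0$ and a gain $K\ge K_0+L$. A triple $(\varphi,x(0),z(0))$ is *admissible* if $\varphi$ is $L$-Lipschitz on $\mathbb R$ and

$$\|z(0)\|\le X,\qquad \|x(t)\|\le X,\quad\|\dot x(t)\|\le X\quad\text{for all }t\ge0 .$$

The coder and decoder may depend on $A,B,C,K,L,X,R$, but one pair must serve all admissible triples. Besides the size of the error, we estimate the *desynchronization time*

$$D(\Delta)=T\cdot\#\Big\{i\ge0:\ \max_{t_i\le t\le t_{i+1}}\|e(t)\|>\Delta\Big\}.$$

It dominates the measure of the set $\{t:\|e(t)\|>\Delta\}$. It is finite for every $\Delta>0$ if and only if $e(t)\to0$.

The letters $c,c'$ denote positive constants that depend only on $A,B,C,K,L,X$ and the fixed solution of (4). They may change from line to line, while numbered constants stay fixed. The length of a set $E\subset\mathbb R$ is $|E|$.

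## III. Coding procedure

Bits are grouped into packets of a constant size $m$, specified below. Put $\tau=mT$ and $\tau_k=k\tau$. Packet $k\ge1$ is formed at time $\tau_k$ and is received in full before $\tau_{k+1}$. We assume $\tau\le1$ and impose finitely many further conditions of the form "$\tau$ is small", with thresholds that depend only on the data above. Together they amount to a condition $R\ge R_0$.

### A. Quantities available to the coder

Since $\beta=CB>0$, there are linear coordinates $(y_1,\eta)$ in which (1) reads

$$\dot y_1=\alpha y_1+h\eta+\beta\varphi(y_1),\qquad\dot\eta=F\eta+gy_1. \tag{5}$$

Here $b(\lambda)=\beta\det(\lambda I-F)$, so $F$ is Hurwitz. For $n=1$ the variable $\eta$ is absent.

The coder solves $\dot{\tilde\eta}=F\tilde\eta+gy_1$, $\tilde\eta(0)=0$. It forms the vector $\tilde x$ with coordinates $(y_1,\tilde\eta)$ and the estimate $\tilde f=(\dot y_1-\alpha y_1-h\tilde\eta)/\beta$ of $f(t)=\varphi(y_1(t))$. Since $\eta-\tilde\eta=e^{Ft}\eta(0)$, there are constants $\nu_0>0$ and $\gamma\in(0,\mu)$ with

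$$|f(t)-\tilde f(t)|\le\nu_0e^{-\gamma t},\qquad\|x(t)-\tilde x(t)\|\le\nu_0e^{-\gamma t}.$$

We take $\nu_0$ so large that it also bounds $|f(t)|$ and $\|x(t)\|$ for all admissible triples, and put $\nu_k=\nu_0e^{-\gamma\tau_k}$.

The transmitted quantity is the extended state $\xi=(f,x,v)$, where $v(t)=\int_0^ty_1(s)\,ds$. Errors in it are measured in the norm

$$|\xi|_\tau=\max\{|f|,\ \|x\|/\tau,\ |v|/\tau^2\}.$$

The coder knows $\tilde\xi=(\tilde f,\tilde x,v)$, and $|\xi(\tau_k)-\tilde\xi(\tau_k)|_\tau\le\nu_k/\tau$.

### B. Prediction

A *cell* is a closed dyadic interval of length at most 1. After packet $k$ both ends hold a central vector $\hat\xi[k]$, a range $M[k]\ge\nu_k/\tau$, and a finite *table* $\mathcal T_k$ of cells $I$ with attached values $f_I$. With $c_0=2L+2$, we shall maintain the inequalities

$$|\xi(\tau_k)-\hat\xi[k]|_\tau\le M[k],\qquad|f_I-\varphi(y)|\le c_0|I|\quad(y\in I\in\mathcal T_k). \tag{6}$$

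They hold initially with $\hat\xi[0]=0$, $M[0]=\nu_0/\tau$ and $\mathcal T_0=\emptyset$.

The table defines a model of the nonlinearity and its local resolution:

$$\psi_k(y)=\min_{I\in\mathcal T_k}\{f_I+c_0|I|+L\operatorname{dist}(y,I)\},\qquad d_k(y)=\min_{I\in\mathcal T_k}\{|I|+\operatorname{dist}(y,I)\}.$$

For a nonempty table, $\psi_k$ is $L$-Lipschitz, $d_k$ is 1-Lipschitz, and (6) gives $0\le\psi_k-\varphi\le2c_0d_k$. For an empty table put $\psi_k=0$ and $d_k=\infty$.

Both ends compute a prediction $\hat\xi_k=(\hat f_k,\hat x_k,\hat v_k)$ on $[\tau_k,\tau_{k+2}]$. It starts from $\hat\xi[k]$ and satisfies

$$\dot{\hat x}_k=A\hat x_k+B\hat f_k,\qquad\dot{\hat v}_k=\hat y_k=C\hat x_k,\qquad\hat f_k(t)-\psi_k(\hat y_k(t))=\text{const}.$$

Let $\hat J_k=\hat y_k([\tau_k,\tau_{k+2}])$ and

$$\sigma_k=2c_0\min\Big\{|\hat J_k|,\ \max_{\hat J_k}d_k\Big\},\qquad U_k=M[k]+\sigma_k .$$

The oscillation of $\varphi-\psi_k$ on $\hat J_k$ is at most $\sigma_k$. We claim that for small $\tau$

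$$|\xi-\hat\xi_k|_\tau\le c_1U_k,\qquad|y_1-\hat y_k|\le c_1\tau U_k\qquad\text{on }[\tau_k,\tau_{k+2}], \tag{7}$$

where $c_1\ge1$ does not depend on $m$ or $\tau$.

Indeed, let $E_f,E_x,E_v$ be the largest errors of the three components on this interval. We have

$$\begin{aligned}f(t)-\hat f_k(t)={}&[\varphi(y_1(t))-\varphi(\hat y_k(t))]+[(\varphi-\psi_k)(\hat y_k(t))-(\varphi-\psi_k)(\hat y_k(\tau_k))]\\&+[\varphi(\hat y_k(\tau_k))-\varphi(y_1(\tau_k))]+[f(\tau_k)-\hat f_k(\tau_k)].\end{aligned}$$

Hence $E_f\le U_k+2L\|C\|E_x$. Integration gives

$$E_x\le\tau M[k]+2\tau(\|A\|E_x+\|B\|E_f),\qquad E_v\le\tau^2M[k]+2\tau\|C\|E_x .$$

If $2\tau(\|A\|+2L\|B\|\|C\|)\le1/2$, then $E_x\le2(1+2\|B\|)\tau U_k$, and (7) follows.

### C. Contents of a packet

The first part of packet $k+1$ corrects the state. By (7), the innovation $\tilde\xi(\tau_{k+1})-\hat\xi_k(\tau_{k+1})$ has norm at most $(c_1+1)U_k$. The coder quantizes it to within $U_k/16$ in the norm $|\cdot|_\tau$. After rescaling the coordinates, this means choosing a point of one fixed finite net, so the number of bits is constant. Adding the quantized innovation to $\hat\xi_k(\tau_{k+1})$ gives $\hat\xi[k+1]$. The first inequality in (6) is preserved with

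$$M[k+1]=U_k/16+\nu_{k+1}/\tau. \tag{8}$$

The second part of a packet extends the table. A cell $I$ is *ready for packet $l$* if, for some $k\le l-2$,

$$I\cap\hat J_k\ne\emptyset\qquad\text{and}\qquad|I|\ge c_1\tau U_k .$$

Packet $l$ carries the value of the longest ready cell that is not yet in the table, if there is one. Ties are resolved from left to right. Both ends know which cell this is, so no address is sent.

To find the value, the coder takes a time $t\in[\tau_k,\tau_{k+2}]$ with $\hat y_k(t)\in I$. Note that $t\le\tau_l$. It rounds $\tilde f(t)$ to the nearest multiple $f_I$ of $|I|$. By (7), $|y_1(t)-y|\le2|I|$ for all $y\in I$. Also $\nu_k\le\tau M[k]\le|I|$. Therefore $|f_I-\varphi(y)|\le(2L+3/2)|I|$ on $I$, which preserves the second inequality in (6).

This value also needs only a constant number of bits. If $|I|=1$, then $f_I$ is a bounded integer. If $|I|<1$, the dyadic parent $I'$ of $I$ is ready and longer, so it is already in the table. The coder then sends the integer $(f_I-f_{I'})/|I|$, whose modulus is at most $3c_0$. The two parts together determine $m$.

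Every ready cell lies in $[-\|C\|X-2,\ \|C\|X+2]$, and no cell is sent twice. Consequently, for every $r>0$,

$$\text{at most }c/r\text{ packets carry a cell of length at least }r. \tag{9}$$

### D. Output of the decoder

Put $\bar v=\hat v_0=0$ on $[0,\tau_2]$. For $k\ge1$ and $t\in[\tau_{k+1},\tau_{k+2}]$ put

$$\bar v(t)=\hat v_k(t)+\frac{\tau_{k+2}-t}{\tau}\big(\hat v_{k-1}(\tau_{k+1})-\hat v_k(\tau_{k+1})\big).$$

This function is continuous and uses only packets already received. The decoder outputs $\bar y_1=d\bar v/dt$.

The function $w=v-\bar v$ satisfies $\dot w=\delta$. By (8), $U_{k-1}\le16U_k$, so (7) yields

$$|w|\le18c_1\tau^2U_k\quad\text{on }[\tau_{k+1},\tau_{k+2}],\qquad k\ge0. \tag{10}$$

For $k=0$ the bound holds on all of $[0,\tau_2]$.

## IV. Evaluation of the synchronization error

### A. A uniform bound

Equations (1)–(3) give

$$\dot e=\mathcal A(t)e-KB\delta,\qquad\mathcal A(t)=A+(\theta(t)-K)BC, \tag{11}$$

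where $\theta(t)\in[-L,L]$ is a difference quotient of $\varphi$. Since $K\ge K_0+L$, relations (4) imply $P\mathcal A+\mathcal A^{\mathsf T}P\le-2\mu P$. Thus the transition matrix of $\mathcal A$ from $t'$ to $t\ge t'$ has norm at most $ce^{-\mu(t-t')}$.

The vector $e^\circ=e+KBw$ satisfies $\dot e^\circ=\mathcal Ae^\circ-K\mathcal ABw$. By variation of constants,

$$\|e(t)\|\le ce^{-\mu(t-t')}\big(\|e(t')\|+|w(t')|\big)+c|w(t)|+c\int_{t'}^te^{-\mu(t-s)}|w(s)|\,ds. \tag{12}$$

Conversely, integration of (11) shows that

$$\Big|\int_{t'}^t\delta(s)\,ds\Big|\le c\max_{[t',t]}\|e\|\qquad\text{if }0\le t-t'\le1. \tag{13}$$

The synchronization error is therefore governed by the integral of the transmission error.

To estimate $U_k$, put

$$J_k=y_1([\tau_k,\tau_{k+2}]),\qquad\omega_k=\min\Big\{|J_k|,\ \max_{J_k}d_k\Big\}\le2\|C\|X\tau .$$

By (7), the Hausdorff distance between $J_k$ and $\hat J_k$ is at most $c_1\tau U_k$. Hence $\sigma_k\le2c_0\omega_k+4c_0c_1\tau U_k$. For small $\tau$ the last term is at most $U_k/2$, and (8) gives

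$$U_k\le\tfrac18U_{k-1}+4c_0\omega_k+2\nu_k/\tau,\qquad U_{-1}=0. \tag{14}$$

If also $e^{\gamma\tau}\le2$, iteration gives

$$U_k\le c(\tau+\nu_k/\tau). \tag{15}$$

Then $|w(t)|\le c(\tau^3+e^{-\gamma t})$ by (10), and (12) yields

$$\|e(t)\|\le c_2(e^{-\gamma t}+\tau^3). \tag{16}$$

### B. Desynchronization time

Fix $0<\Delta\le1/2$. If $\Delta\ge2c_2\tau^3$, then (16) already gives $D(\Delta)\le c\ln(1/\Delta)$. Assume therefore that $\Delta<2c_2\tau^3$.

Group the indices $k$ into *blocks* of $\ell=\lceil1/\tau\rceil$ consecutive numbers, block $j$ being $\{j\ell,\dots,(j+1)\ell-1\}$. The duration $\ell\tau$ of a block lies between 1 and 2. Let $k_0=j_0\ell$ be the first multiple of $\ell$ with $\nu_{k_0}\le\Delta$. Then $\tau_{k_0}\le c\ln(1/\Delta)$, and (15) gives $U_k\le c\tau$ for $k\ge k_0$.

*Step 1: single packets.* We show that

$$\#\{k\ge k_0:\ U_k>s\}\le c/s\qquad\text{for }s\ge8\Delta/\tau. \tag{17}$$

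Call $k\ge k_0$ *active* if $k=k_0$ or $U_k>U_{k-1}/4$. Let $k>k_0$ be active with $U_k>s$. In (14) the first term is at most $U_k/2$ and the last is at most $U_k/4$. Hence $\omega_k\ge U_k/(16c_0)$.

Take a power of two $r$ with $\omega_k/4\le r<\omega_k/2$. For small $\tau$ we have $c_1\tau U_k\le r\le1$. Choose $y\in J_k$ with $d_k(y)\ge\omega_k>2r$. By (7), some cell $I$ of length $r$ meets $\hat J_k$ and is within distance $r$ of $y$. This cell is ready for packet $k+2$. It is not in $\mathcal T_k$, since otherwise $d_k(y)\le2r$.

It follows that packet $k+1$ or packet $k+2$ carries a cell of length at least $r>s/(64c_0)$. By (9), at most $c/s$ active indices have $U_k>s$. The index $k_0$ can be included in this count because $U_{k_0}\le c$.

Now take any $k\ge k_0$ with $U_k>s$, and let $k-i$ be the last active index not exceeding $k$. Then $U_{k-i}\ge4^iU_k>4^is$. For a given $i$ there are at most $c/(4^is)$ such $k$. Summation over $i\ge0$ proves (17).

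*Step 2: blocks.* The integral in (12) accumulates the errors of about $1/\tau$ packets, so we also need a count for the sums $S_j=\sum_{k\in\text{block }j}U_k$. We show that

$$\#\{j\ge j_0:\ S_j>s\}\le c/s\qquad\text{for }s\ge32\Delta/\tau^2. \tag{18}$$

Since $S_j\le c$ for $j\ge j_0$, we may assume $s\le c$. Let $r$ be the largest power of two with $(2+32c_0)r/\tau\le s/4$. For small $\tau$ we have $r\le1$ and $r/(c_1\tau)\ge8\Delta/\tau$. Call a block $j\ge j_0$ *good* if the following two conditions hold:

1. $c_1\tau U_k\le r$ for every $k$ in block $j$;
2. some packet with index in block $j+2$ carries no cell of length at least $r$.

By (17), the first condition fails for at most $c\tau/r$ blocks. By (9), the second fails for at most $c/(r\ell)$ blocks. Thus all but $c/s$ blocks are good.

Let $Y_j$ be the union of the intervals $J_k$ over block $j$. Suppose that block $j$ is good. Every cell of length $r$ that meets one of its intervals $\hat J_k$ is ready throughout block $j+2$. By the second condition, all these cells are in the table by the end of that block. In view of (7), $d_l\le2r$ on $Y_j$ for every $l$ in block $j+3$ or later.

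Let $Z_j$ be the union of the sets $Y_i$ over good blocks $i\le j-3$. For $k$ in block $j$,

$$\omega_k\le2r+|J_k\setminus Z_j|. \tag{19}$$

Indeed, if $J_k$ misses $Z_j$, this follows from $\omega_k\le|J_k|$. Otherwise every point of $J_k$ is within distance $|J_k\setminus Z_j|$ of the closed set $Z_j$, on which $d_k\le2r$, and $d_k$ is 1-Lipschitz.

The intervals $[\tau_k,\tau_{k+2}]$ of one block cover a time interval of length at most 3, and almost every instant is covered at most twice. By the Lemma in the Appendix, this time interval splits into at most $c$ pieces on which $y_1$ is monotone. Therefore

$$\sum_{k\in\text{block }j}|J_k\setminus Z_j|\le\sum_{k\in\text{block }j}\int_{\tau_k}^{\tau_{k+2}}|\dot y_1|\,\mathbf 1_{\{y_1\notin Z_j\}}\,dt\le c\,|Y_j\setminus Z_j|. \tag{20}$$

Sum (14) over all indices of a good block except the first. Using $\ell\le2/\tau$, then the first condition, (19) and (20), we get

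$$\begin{aligned}S_j&\le2U_{j\ell}+8c_0\sum_{k\in\text{block }j}\omega_k+\frac{8\Delta}{\tau^2}\\&\le(2+32c_0)\frac r\tau+\frac{8\Delta}{\tau^2}+c\,|Y_j\setminus Z_j|\le\frac s2+c\,|Y_j\setminus Z_j| .\end{aligned}$$

For good $j$ in one residue class modulo 3, the sets $Y_j\setminus Z_j$ are disjoint subsets of $[-\|C\|X,\|C\|X]$. Their lengths, summed over all good $j$, are thus at most $6\|C\|X$. Hence at most $c/s$ good blocks have $S_j>s$, which proves (18).

*Step 3: the error.* Let $k\ge k_0$ belong to block $j$, and let $t\in[\tau_{k+1},\tau_{k+2}]$. Apply (12) with $t'=\tau_{k_0+1}$. By (10) and (16),

$$\|e(t)\|\le ce^{-\mu(t-t')}+c\tau^2U_k+c\tau^3\sum_{i=0}^{j-j_0}e^{-\mu i}S_{j-i}.$$

If $\|e(t)\|>\Delta$, one of the three terms exceeds $\Delta/3$.

- For the first term, this requires $t\le c\ln(1/\Delta)$.
- For the second, it requires $U_k>c'\Delta/\tau^2$. By (17) there are at most $c\tau^2/\Delta$ such $k$, and each accounts for time $\tau$.
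- For the third, it requires $S_{j-i}>c'e^{\mu i/2}\Delta/\tau^3$ for some $0\le i\le j-j_0$. By (18) there are at most $\sum_ice^{-\mu i/2}\tau^3/\Delta\le c\tau^3/\Delta$ such $j$, and each accounts for time at most 2.

For small $\tau$ these thresholds lie in the ranges allowed in (17) and (18), whatever the value of $\Delta$. Adding the initial interval $[0,t']$ and substituting $\tau=m/R$, we arrive at the main result.

**Theorem 1.** *Let the linear part be HMP and let $K\ge K_0+L$. There are $R_0,c,\gamma>0$ such that for every $R\ge R_0$ the coder and decoder of Sec. III, with the controller (3), ensure for all admissible triples*

$$\|e(t)\|\le c\,(e^{-\gamma t}+R^{-3}),\qquad t\ge0, \tag{21}$$

$$D(\Delta)\le c\Big(\ln\frac1\Delta+\frac1{R^3\Delta}\Big),\qquad0<\Delta\le\tfrac12. \tag{22}$$

*In particular, $e(t)\to0$ as $t\to\infty$.*

### C. Lower bounds

Now consider an arbitrary coder and decoder with $R\ge1$, and assume that

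$$L>|\theta_0|,\qquad\theta_0=\frac{a(0)}{b(0)}=\frac{hF^{-1}g-\alpha}{\beta}. \tag{23}$$

The equilibria of (1) correspond to the roots of $\varphi(y)=\theta_0y$. So (23) holds whenever some nonlinearity with Lipschitz constant less than $L$ produces two equilibria.

We first show that there is a constant $\kappa>0$ with the following property. Every smooth function $y:\mathbb R\to\mathbb R$ with

$$|y|\le\kappa,\qquad0<\dot y\le\kappa,\qquad|\ddot y|\le\kappa\dot y \tag{24}$$

is, for $t\ge0$, the output of an admissible master.

Put $\eta(t)=\int_0^\infty e^{Fs}g\,y(t-s)\,ds$. Since $y$ is strictly increasing, the formula $\varphi(y(t))=(\dot y-\alpha y-h\eta)/\beta$ defines $\varphi$ on the range of $y$, and (5) holds. By (24), $|\dot y(t-s)/\dot y(t)-1|\le e^{\kappa s}-1$. As $F$ is Hurwitz, $\dot\eta/\dot y=-F^{-1}g+O(\kappa)$ uniformly in $t$. Therefore

$$\varphi'(y(t))=\frac{\ddot y-\alpha\dot y-h\dot\eta}{\beta\dot y}=\theta_0+O(\kappa).$$

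Extend $\varphi$ continuously by constants outside the range of $y$. For small $\kappa$ it is $L$-Lipschitz by (23), and $\|x\|,\|\dot x\|\le c\kappa\le X$. This proves the property.

Fix a smooth function $\chi$ supported in $(0,1)$ with integral 1. For a sampling instant $t_*$ and a number $N\ge N_0=\max\{8/\kappa,2\}$ consider

$$y(t)=\frac\kappa2\tanh\frac{t-t_*}N+\frac{\rho T^2}N\sum_i\varsigma_i\,\chi\Big(\frac{t-t_i}T\Big),\qquad\varsigma_i=\pm1. \tag{25}$$

The sum runs over the sampling intervals contained in $[t_*,t_*+N]$. The first term $y^0$ satisfies $|\ddot y^0|\le\kappa\dot y^0/4$ everywhere and $\dot y^0\ge\kappa/(5N)$ on $[t_*,t_*+N]$. The second term and its first two derivatives are at most $c\rho/N$ in modulus. Hence (24) holds for a small constant $\rho>0$ and all choices of signs.

Choose the signs one after another. The output on $[0,t_i]$ does not depend on $\varsigma_i$ or on later signs. The same is then true of $\bar y_1$ on $[t_i,t_{i+1})$. The two values of $\varsigma_i$ give values of $\int_{t_i}^{t_{i+1}}\delta\,dt$ that differ by $2\rho T^3/N$. We choose one whose modulus is at least $\rho T^3/N$. For the resulting master, (13) gives

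$$\max_{[t_i,t_{i+1}]}\|e\|\ge c_3T^3/N\qquad\text{whenever }[t_i,t_{i+1}]\subset[t_*,t_*+N]. \tag{26}$$

With $N=N_0$, this produces errors of order $R^{-3}$ at arbitrarily late times. With $N=c_3T^3/(2\Delta)$, it gives $D(\Delta)\ge N-T\ge N/2$, provided that $N\ge N_0$. If this value of $N$ is less than $N_0$, then $1/(R^3\Delta)\le c$, and the logarithmic bound that follows is sufficient.

Take one admissible master and two slaves with opposite initial states of norm $X$. They receive the same signal $\bar y_1$. Their common equation is Lipschitz, so their distance at time $t$ is at least $2Xe^{-ct}$. At every $t_i<c^{-1}\ln(X/\Delta)$, one of the two errors exceeds $\Delta$. Hence one of the slaves has $D(\Delta)\ge\ln(X/\Delta)/(2c)$. This completes the proof of the following statement.

**Theorem 2.** *Let the linear part be HMP, $K\ge K_0+L$ and $L>|a(0)/b(0)|$. There is $c>0$ such that for every $R\ge1$ and every coder and decoder used with the controller (3),*

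$$\limsup_{t\to\infty}\ \sup\|e(t)\|\ge cR^{-3},\qquad\sup D(\Delta)\ge c\Big(\ln\frac1\Delta+\frac1{R^3\Delta}\Big)$$

*for $0<\Delta\le\min\{X^2,1/2\}$. Both suprema are taken over admissible triples.*

The supremum in the first inequality is taken before the limit. Thus, under (23), each admissible slave in Theorem 1 synchronizes, but no coder and decoder can make the convergence uniform over the class.

### D. A decoder that reads the slave output

Theorem 2 uses the fact that $\bar y_1$ depends on the bits alone. Suppose instead that the decoder also reads $y_2$. It can then use the slave as side information, in the spirit of Wyner–Ziv coding [18].

Let $\tau=2T$, $\tau_k=k\tau$ and $M(t)=2\|C\|Xe^{-\gamma t}$, with $\gamma<\mu$ as before. At time $\tau_k$ the coder finds an integer $n_k$ nearest to $y_1(\tau_k)/M(\tau_k)$ and sends its residue modulo 4. The decoder starts from $\hat\varepsilon_{-1}=0$. It takes the integer $\hat n_k$ with the received residue that is nearest to $(y_2(\tau_k)-\hat\varepsilon_{k-1})/M(\tau_k)$, and puts

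$$\hat\varepsilon_k=y_2(\tau_k)-\hat n_kM(\tau_k).$$

On $[\tau_{k+1},\tau_{k+2})$, $k\ge-1$, it outputs $\bar y_1=y_2-\hat\varepsilon_k$. Then $u=-K\hat\varepsilon_k$, and (11) holds with $\delta=\hat\varepsilon_k-\varepsilon$.

Decoding has the property

$$|\varepsilon(\tau_k)-\hat\varepsilon_{k-1}|\le M(\tau_k)\quad\Longrightarrow\quad|\varepsilon(\tau_k)-\hat\varepsilon_k|\le M(\tau_k)/2. \tag{27}$$

Indeed, under the premise the number being rounded is within $3/2$ of $n_k$, so $\hat n_k=n_k$.

Let $t^*\ge0$ be the supremum of the times $t$ such that $|\delta|\le2M$ on $[0,t)$, and suppose that it is finite. By (11), $\|e\|\le cM$ and $|\dot\varepsilon|\le cM$ up to time $t^*$, with $c$ independent of $\tau$. For small $\tau$ we therefore have $e^{2\gamma\tau}\le4/3$ and

$$|\varepsilon(t)-\varepsilon(\tau_k)|\le M(\tau_k)/4\qquad\text{for }\tau_k\le t\le\min\{\tau_{k+2},t^*\}.$$

The premise of (27) holds for $k=0$. If it holds for $k$, then for the same values of $t$

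$$|\varepsilon(t)-\hat\varepsilon_k|\le\tfrac34M(\tau_k)\le M(t).$$

By induction the premise holds whenever $\tau_k\le t^*$. Thus $|\delta(t^*)|\le M(t^*)$ if $t^*\ge\tau$. If $t^*<\tau$, then $|\delta(t^*)|\le\frac54M(0)\le\frac53M(t^*)$. Since $\delta$ is right-continuous, both cases contradict the definition of $t^*$. Hence $|\delta|\le2M$ and $\|e\|\le cM$ at all times.

**Theorem 3.** *Let the linear part be HMP and let $K\ge K_0+L$. If the decoder may read $y_2$, then for all sufficiently large $R$ the scheme above ensures $\|e(t)\|\le ce^{-\gamma t}$ for all admissible triples. The coder uses only samples of $y_1$, and neither end knows $\varphi$.*

*Remark 1.* Multiplying (22) by $\Delta^{p-1}$ and integrating, and using (21) for large $\Delta$, shows that $\int_0^\infty\|e\|^p\,dt$ is bounded uniformly over admissible triples for every $p>1$. In particular, the synchronization error has finite energy.

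*Remark 2.* The proof of Theorem 2 remains valid if the coder reads the whole state $x$ and sends a real number at each sampling instant. One bit per instant therefore already achieves the best order.

*Remark 3.* The coder of Sec. III uses the output between sampling instants, and the decoder is not a zero-order hold. Under (23), both departures from [4] are necessary for (21). To see this, take (25) with $N=N_0$. If the coder sees only the samples $y_1(t_i)$, it cannot distinguish all signs $+1$ from all signs $-1$, although the integrals of these outputs over $[t_*,t_*+1]$ differ by at least $cT^2$. If $\bar y_1$ is constant on sampling intervals, the integrals of $\delta$ over the two halves of $[t_*,t_*+T]$ differ by at least $cT^2$, because $\dot y\ge c$ there. In either case (13) gives a worst-case error of at least $cR^{-2}$.

*Remark 4.* The table grows by at most one entry per packet, so (22) is obtained with unbounded memory. The proof of (21) remains valid if the table is kept empty. The order $R^{-3}$ is thus attained by a finite-dimensional coder and decoder.

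## V. Example. Chaotic Chua systems

The master considered in [4] is

$$\dot x_1=p(-x_1+\varphi(x_1)+x_2),\qquad\dot x_2=x_1-x_2+x_3,\qquad\dot x_3=-qx_2,$$

with $y_1=x_1$, $p=10$, $q=15.6$ and $\varphi(y)=0.33y+0.945(|y+1|-|y-1|)$. The slopes of $\varphi$ are $0.33$ and $2.22$, so we take $L=2.22$. Here

$$b(\lambda)=p(\lambda^2+\lambda+q),\qquad a(\lambda)=\lambda^3+(1+p)\lambda^2+q\lambda+pq .$$

The linear part is HMP, and $\theta_0=1<L$, so (23) holds.

To find the admissible gains, let $V=e^{\mathsf T}Pe=e_1^2/p+e_2^2+e_3^2/q-2\varkappa e_2e_3$. Then $PB=C^{\mathsf T}$, and along $\dot e=(A-K_0BC)e$

$$\tfrac12\dot V=-K_0e_1^2-(e_1-e_2)^2-\varkappa\big[e_3^2+(e_1-e_2)e_3-qe_2^2\big].$$

For any $K_0>0$ and small $\varkappa>0$, the form $V$ is positive definite and $\dot V$ is negative definite. All three theorems therefore apply for every $K>2.22$.

The simulations in [4], made with $K=1$ and a first-order coder, show a normalized steady-state error close to $4/R$. For $K>2.22$, Theorem 1 gives zero limit error on every bounded motion of this master, with $X$ chosen to cover the motion and $R$ sufficiently large. Neither the slopes nor the breakpoints of $\varphi$ need be known, nor even that it is piecewise linear. By Theorem 2, the orders in (21) and (22) are optimal over the class of $2.22$-Lipschitz nonlinearities.

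## VI. Conclusions

We have considered HMP Lurie systems with a bounded master and an unknown Lipschitz nonlinearity. At sufficiently high rates, the static controller of [4] achieves asymptotically exact synchronization over a one-way binary channel. Under condition (23), the best uniform accuracy has order $R^{-3}$, and the best worst-case desynchronization time has order $\ln(1/\Delta)+1/(R^3\Delta)$. A decoder that reads the slave output reduces this time to $O(\ln(1/\Delta))$.

The constants and the threshold $R_0$ have not been optimized, and the measurements were assumed exact. The effect of noise and the optimal orders when (23) fails are left open.

## Appendix

**Passification theorem** [12]. *A matrix $P=P^{\mathsf T}>0$ and a number $K_0$ with*

$$P(A-K_0BC)+(A-K_0BC)^{\mathsf T}P<0,\qquad PB=C^{\mathsf T}$$

*exist whenever the linear part is HMP.*

Since $PBC=C^{\mathsf T}C\ge0$, the number $K_0$ may be increased. The strict inequality then gives (4) for a small $\mu>0$.

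The next statement is a disconjugacy property, proved by the classical factorization method of Pólya [19].

**Lemma.** *There is $t_\circ>0$, depending only on $A,B,C,L$, such that on any time interval of length $t_\circ$ the derivative $\dot y_1$ of an admissible output either vanishes identically or has at most $n-1$ zeros.*

*Proof.* Almost everywhere $|\frac d{dt}\varphi(y_1)|\le L|\dot y_1|$. Hence $\zeta=\dot x$ satisfies $\dot\zeta=(A+\vartheta(t)BC)\zeta$ with a measurable $\vartheta$, $|\vartheta|\le L$.

Factor out the unobservable subspace of $(A,C)$ and pass to the observer canonical form, of dimension $n'\le n$. Then $\zeta_1=\dot y_1$ and $\dot\zeta=G(t)\zeta$ with $\|G\|\le c$. The term $\vartheta BC$ affects only the first column. So, above the main diagonal, $G$ has ones on the first superdiagonal and zeros elsewhere.

Let $\Phi$ be the fundamental matrix equal to $I$ at the start of the interval. For small $t_\circ$ we have $\|\Phi-I\|<1$, so its leading principal minors do not vanish. Therefore $\Phi=\Phi_1\Phi_2$ with absolutely continuous factors, where $\Phi_1$ is lower triangular with unit diagonal and $\Phi_2$ is upper triangular and invertible. The vector $\bar\zeta=\Phi_1^{-1}\zeta$ satisfies $\bar\zeta_1=\dot y_1$ and $\dot{\bar\zeta}=H\bar\zeta$, where

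$$H=\dot\Phi_2\Phi_2^{-1}=\Phi_1^{-1}G\Phi_1-\Phi_1^{-1}\dot\Phi_1 .$$

The first expression is upper triangular. The second has the same entries above the diagonal as $G$. Hence, with $\bar\zeta_{n'+1}=0$,

$$\frac d{dt}\Big(e^{-\int H_{ii}}\,\bar\zeta_i\Big)=e^{-\int H_{ii}}\,\bar\zeta_{i+1},\qquad i=1,\dots,n'.$$

The right-hand sides are continuous, so Rolle's theorem applies. If $\bar\zeta_1$ has $n'$ distinct zeros, then each $\bar\zeta_i$ has at least $n'-i+1$. The same equations, read from $i=n'$ down to $i=1$, then show that every $\bar\zeta_i$ vanishes identically. ∎
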